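# The Price of Rest: Optimal Federated Learning with Minimum Separation between Participations

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast methods for federated learning with partial client participation assume that a client who has just participated may be selected again at once. Deployed systems often forbid this: client $i$ must wait $\tau_i$ rounds between participations. We determine the cost of this rule for smooth non-convex objectives with arbitrarily heterogeneous data. With $M$ clients and at most $A$ participants per round, the optimal dimension-free number of rounds for a small squared gradient norm $\epsilon$ is

$$\tilde\Theta\Big(\Big(1+\frac{\sqrt M}{A}+\frac{\|\tau\|_{3/2}}{M}\Big)\frac{L\Delta}{\epsilon}\Big).$$

The bounds match within a factor $O(\log^{2/3}M)$, and within a constant factor for equal separations. A new anchor sampling method, FedAMR, attains the upper bound with two gradients per participation. The lower bound covers all randomized algorithms, adaptive client selection, and any finite number of local updates. In particular, if every client rests for a constant fraction of $M/A$ rounds, the factor $\sqrt M/A$ of variance reduction becomes $M^{2/3}/A$. The hard objective recognizes which clients produced the current model and gives the next descent direction to those clients only.

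## 1 Introduction

Federated learning (FL) trains a shared model on data that stay with the clients (McMahan et al., 2017). Usually only $A$ of the $M$ clients participate in a round. When the data are heterogeneous, the absent clients distort the update.

Wu et al. (2023) address this problem with FedAMD, which gives participants two roles. *Anchors* refresh cached gradients, and *miners* make recursively corrected updates. FedAMD needs $O(M/(A\epsilon))$ rounds with no bound on heterogeneity. Finite-sum methods improve the factor $M/A$ to $1+\sqrt M/A$ (Fang et al., 2018; Li et al., 2021).

However, these analyses draw each cohort independently of the past. Production systems impose a *minimum separation* between a client's participations, to protect devices and to support privacy accounting (Xu et al., 2023; Choquette-Choo et al., 2023). The unavailable clients are then exactly those who shaped the current model. This raises a basic question: does variance reduction survive when clients must rest?

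**Table 1.** Rounds divided by $L\Delta/\epsilon$, for exact gradients and small $\epsilon$. Constants are omitted, and $\tau_1\ge\dots\ge\tau_M$.

| Method | Resting clients | Communication rounds |
|---|---|---|
| FedAMD (Wu et al., 2023) | ✗ | $M/A$ |
| SCAFFOLD (Karimireddy et al., 2020) | ✗ | $(M/A)^{2/3}$ |
| SPIDER, PAGE (Fang et al., 2018; Li et al., 2021) | ✗ | $1+\sqrt M/A$ |
| Lower bound, one query per round (Peng et al., 2026) | ✗ | $\sqrt M$ |
| Gradient descent | ✓ | $M/A+\tau_1$ |
| **FedAMR** (Theorem 4.3) | ✓ | $1+\sqrt M/A+(\sum_i\tau_i^{3/2})^{2/3}/M$ |
| **Lower bound** (Theorem 4.6) | ✓ | $1+\sqrt M/A+\max_n n^{2/3}\tau_n/M$ |

**Contributions.**

- **Algorithmically**, we give FedAMR (anchors and miners with rest), which handles every profile of separations. For equal separations, a variant works when the server cannot choose its participants.
- **Theoretically**, we prove that every algorithm must repeatedly return to recently used clients. This gives the matching round lower bound. It also gives the optimal number of passes over the clients, whatever their order.

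## 2 Related Work

**Variance Reduction in FL.** We take the two roles from Wu et al. (2023). Recursive gradient differences come from SARAH (Nguyen et al., 2017), their use with normalized steps from SPIDER (Fang et al., 2018), and nested corrections from Zhou et al. (2018). The schedule and the sampling probabilities of FedAMR are new.

**Dependent Participation.** Gu et al. (2021) use stale gradients for unavailable clients. Cho et al. (2023) analyze FedAvg with cyclic participation. Sun et al. (2025) model minimum separation by a Markov chain and study the bias of FedAvg. These works do not determine the optimal dependence on the separation.

**Lower Bounds.** The closest result is the $\Omega(M+\sqrt M L\Delta/\epsilon)$ query bound of Peng et al. (2026) for individually smooth sums. We use their idea of spreading a weak common signal over all clients. Gated chains, random rotations and radial clipping follow Woodworth and Srebro (2016) and Carmon et al. (2020). Splitting a chain between two groups follows Arjevani and Shamir (2015) and Patel et al. (2022).

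Two ideas come from other areas. An accurate high-dimensional average reveals its contributors, as in adaptive data analysis (Hardt and Ullman, 2014). Exponentially many coordinates can single out a sample, as in generalization lower bounds (Shalev-Shwartz et al., 2009; Amir et al., 2021). We combine them in a fixed smooth objective that forces every algorithm to revisit clients.

## 3 FedAMR

**Problem Formulation.** We minimize $F=\frac1M\sum_{i=1}^M F_i$ on $\mathbb R^d$, where $M\ge2$. The separations $\tau_1\ge\dots\ge\tau_M\ge1$ are known integers.

In round $t$, the server selects a possibly empty cohort $\mathcal A_t$ of at most $A\le M$ clients, subject to

$$i\in\mathcal A_t\cap\mathcal A_{t'},\quad t<t'\quad\Longrightarrow\quad t'-t\ge\tau_i .$$

Each participant receives a shared random seed and the entire history of earlier rounds. It makes up to $K$ adaptive queries to $(F_i,\nabla F_i)$ and reports everything. Participants do not communicate within a round. After $T$ rounds, the server outputs any function $\hat x$ of the history and the seed. The run *succeeds* if $\|\nabla F(\hat x)\|^2\le\epsilon$. We write

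$$\nu=\frac1M\Big(\sum_i\tau_i^{3/2}\Big)^{2/3},\qquad \nu_-=\frac1M\max_{n\le M}n^{2/3}\tau_n .$$

**Algorithm Description.** FedAMR works in *steps*, each lasting at least $t_0=\lceil\nu\rceil$ rounds. For client $i$, set

$$q_i=\lceil\tau_i/t_0\rceil+1,\qquad P_i=4q_i,\qquad p_i=(Mq_i)^{-1/2},\qquad m_i=\lceil\sqrt M/q_i\rceil .$$

Contacts that are at least $q_i$ steps apart respect the separation. The server draws all its coins in advance.

> **Algorithm 1: FedAMR.** Input: step length $\eta$, number of steps $J$.
>
> 1. Set $x_0=0$, collect $u_{i,0}=\nabla F_i(0)$ from all clients, and wait $\tau_1$ rounds.
> 2. For $j=0,\dots,J-1$:
>    - Contact the miners and anchors of step $j$, at most $A$ per round. Step $0$ has none.
>    - Wait, if necessary, until the step has lasted $t_0$ rounds.
>    - Compute $v_j$ by (1) and set $x_{j+1}=x_j-\eta v_j/\|v_j\|$, with $0/0=0$.
> 3. Output a uniformly random one of $x_0,\dots,x_{J-1}$.

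**Miner group.** Client $i$ is *live* at step $l\ge1$ if it was not a miner in the preceding $P_i$ steps. A live client becomes a miner with probability $p_i$, using an independent coin. Let $\sigma_{il}$ indicate that $i$ is a miner at step $l$. A miner reports

$$g_{il}=\nabla F_i(x_l)-\nabla F_i(x_{l-1}).$$

**Anchor group.** The cache $u_{i,a}$ estimates $\nabla F_i(x_{aP_i})$. If $m_i$ divides $a$, it equals that gradient. Otherwise,

$$u_{i,a}=u_{i,a-1}+m_i\chi_{i,a}\big(\nabla F_i(x_{aP_i})-\nabla F_i(x_{(a-1)P_i})\big),$$

where the $\chi_{i,a}$ are independent Bernoulli$(1/m_i)$ variables. When $a\ge1$ and a report is needed, client $i$ serves as an anchor at step $aP_i+q_i$ or step $aP_i+3q_i$. The server picks one that is at least $q_i$ steps from all of that client's miner calls.

**Server.** With $a_i=a_i(j)=\max\{0,\lceil j/P_i\rceil-2\}$, the server computes

$$v_j=\frac1M\sum_i\Big(u_{i,a_i}+\sum_{l=a_iP_i+1}^{j}\frac{\sigma_{il}}{p_i}g_{il}\Big).\tag{1}$$

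**Discussion on the Exponent 3/2.** More miners reduce the variance, which scales as $M^{-2}\sum_i q_i/p_i$. They also leave more clients resting, which creates a bias that scales as $M^{-1}\sum_i q_i^2p_i$. By Cauchy–Schwarz, the product of these two quantities is at least $M^{-3}(\sum_iq_i^{3/2})^2$. Our probabilities attain equality.

## 4 Theoretical Analysis

**Assumption 4.1 (L-smooth).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 4.2 (Initial gap).** $F(0)-\inf F\le\Delta$.

An *instance* is a family of functions satisfying both assumptions. We write $G=L\Delta/\epsilon$ and assume $G\ge1$. The letters $c,C$ denote positive absolute constants. Appendix B proves the upper bounds and Appendix C proves the lower bounds.

### 4.1 Upper Bounds

**Theorem 4.3 (Scheduled Participation).** Let $K\ge2$, $\eta=\sqrt\epsilon/(10^4L)$ and $J=\lceil\Delta/(L\eta^2)\rceil$. FedAMR respects all separations. With probability at least $2/3$, it succeeds within

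$$O\Big(\frac MA+\tau_1+\Big(1+\frac{\sqrt M}A+\nu\Big)G\Big)\ \text{ rounds.}$$

**Theorem 4.4 (Uniform Sampling).** Let $K\ge2$, $\tau_i=\tau$ for all $i$, and $A\tau\le M/3$. Suppose each cohort consists of $A$ uniformly random eligible clients. With probability at least $2/3$, a variant of FedAMR succeeds within

$$O\Big(\Big[\frac MA+\Big(1+\frac{\sqrt M}A+\frac{\tau}{M^{1/3}}\Big)G\Big]\log(MG)\Big)\ \text{ rounds.}$$

### 4.2 Lower Bounds

Fix an integer $1\le n\le M/2$ and a real number $W\in[n^{1/3},n^{1/2}]$. Divide a run into *stages* as follows. Let $V$ be the set of clients in $[n]$ that participated in earlier rounds of the current stage. Round $t$ opens a new stage if

$$|V|\ge W^2/400\qquad\text{and}\qquad\mathcal A_t\cap V\ne\emptyset .$$

In that case, $V$ is reset to $\emptyset$ before round $t$.

**Theorem 4.5 (Returns Are Necessary).** Let $N=\lfloor cnG/(MW)\rfloor\ge1$. For all finite $T$ and $K$, there is a dimension in which every randomized algorithm has an instance with

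$$\Pr(\text{the run succeeds and has at most $N$ stages})\le1/10 .$$

**Remark.** In the hard instance, the clients in $[n]$ are *issuers* and the others are *signers*. Each issuer's gradient contains a private vector of norm about $W$, its *token*. Approximating the average token takes about $W^2$ tokens.

A signer's function detects which tokens were used to build the model. It then pushes the model along hidden coordinates indexed by sets of their issuers. Each such coordinate switches on a new gradient, held only by the members of its set. All of these clients have recently participated. Their gradients can move the issuers' average by a constant when $W^2\cdot W\gtrsim n$, which explains the cube root.

**Theorem 4.6 (Round Lower Bound).** Let $G\ge CM$ and let $K$ be finite. In a sufficiently large dimension, any algorithm that succeeds on every instance with probability at least $2/3$ needs

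$$T\ge c\Big(1+\frac{\sqrt M}A+\nu_-\Big)G .$$

Let $T^*$ be the least number of rounds that achieves success probability $2/3$ on every instance, in every dimension. Since $\tau_n\le M\nu_-n^{-2/3}$, we have $\nu_-\le\nu\le(1+\ln M)^{2/3}\nu_-$. When $G\ge M$, the last term of Theorem 4.3 dominates the first two. This gives the following result.

**Corollary 4.7.** Let $K\ge2$ and $G\ge CM$. Then $T^*$ equals $(1+\sqrt M/A+\nu)G$ within a factor $O(\log^{2/3}M)$. For equal separations,

$$T^*=\Theta\Big(\Big(1+\frac{\sqrt M}A+\frac\tau{M^{1/3}}\Big)\frac{L\Delta}\epsilon\Big).$$

A *pass* is a sequence of consecutive rounds in which each client participates at most once.

**Corollary 4.8.** Let $K\ge2$ and $G\ge CM^{1/3}$. The optimal dimension-free number of passes is $\Theta(G/M^{1/3})$. Independent random orders attain it, and adaptively chosen orders cannot improve it.

**Comparison with FedAMD.** Let $A\le\sqrt M$ and $A\tau\le M/3$. Under uniform sampling, each client participates with frequency $A/M$ for every $\tau$, just as in FedAMD. Nevertheless, up to logarithms, the optimal factor stays at $\sqrt M/A$ only while $A\tau\lesssim M^{5/6}$. It then grows linearly in $\tau$ and reaches $M^{2/3}/A$. Thus FedAMD's factor $M/A$ can be improved throughout this range, but the timing of participations alone can cost a factor $M^{1/6}$.

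**Discussion on the Scope.** We use exact local gradients to isolate the cost of participation. The lower bound uses dimension $2^{O(M)}\operatorname{poly}(G,T,K)$. It rules out better dimension-free guarantees, which is the kind listed in Table 1. It does not rule out gains in moderate dimension.

## 5 Conclusions

Minimum separation adds a term to the round complexity of non-convex FL, governed by the $\ell_{3/2}$ norm of the separations. Neither local computation nor client selection removes it. Anchor sampling with two gradients per participation attains the optimal rate, up to a constant for equal separations. Two questions remain open: whether polynomial dimension suffices for the lower bound, and which logarithmic factor is right for general profiles.

## A Useful Lemmas

**Lemma A.1.** Take $\eta$ and $J$ as in Theorem 4.3. Suppose $x_0=0$, $x_{j+1}=x_j-\eta v_j/\|v_j\|$, and $\mathbb E\|v_j-\nabla F(x_j)\|\le200L\eta$ for all $j<J$. Then a uniformly random iterate succeeds with probability at least $19/20$.

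*Proof.* Smoothness gives

$$F(x_{j+1})\le F(x_j)-\eta\|\nabla F(x_j)\|+2\eta\|v_j-\nabla F(x_j)\|+L\eta^2/2 .$$

Summing over $j$ yields $\mathbb E\|\nabla F(\hat x)\|\le\Delta/(\eta J)+401L\eta\le\sqrt\epsilon/20$. Apply Markov's inequality. ∎

**Lemma A.2.** Let $U$ be a uniformly random linear isometry from $\mathbb R^{D_0}$ into $\mathbb R^D$, with $D>D_0$. Reveal $U$ on an adaptively chosen increasing sequence of subspaces that ends in $\mathcal K$. Let $x$, with $\|x\|\le4$, be computed from this information and independent randomness. Then

$$\mathbb E\operatorname{dist}(U^\top x,\mathcal K)^2\le16D_0/(D-D_0).$$

*Proof.* By rotational invariance and induction over the sequence, $U$ restricted to $\mathcal K^\perp$ is conditionally a uniform isometry into $(U\mathcal K)^\perp$. Each vector of an orthonormal basis of $\mathcal K^\perp$ therefore contributes at most $16/(D-D_0)$. ∎

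## B Proofs of the Upper Bounds

### B.1 Scheduled Participation (Theorem 4.3)

*Feasibility.* A client's miner calls are more than $4q_i$ steps apart. Blocking both candidate anchor steps would take one call in $(aP_i,aP_i+2q_i)$ and another in $(aP_i+2q_i,aP_i+4q_i)$, which is impossible. Distinct anchor steps are at least $2q_i$ apart. Hence all separations hold. The cache $u_{i,a}$ is ready by step $(a+1)P_i$, so (1) is computable.

*Error.* Let $\mathcal F_l$ be generated by the $\sigma_{il'}$ with $l'\le l$ and the $\chi_{i,a}$ with $aP_i\le l$. Future coins affect when an anchor is contacted, but not what it reports. Thus $x_l$ is $\mathcal F_{l-1}$-measurable, and so is the indicator $\iota_{il}$ that $i$ is live at step $l$.

Fix $j$. In the sums below, $l$ ranges over the deterministic interval $(a_iP_i,j]$, whose length is at most $2P_i$. We have $v_j-\nabla F(x_j)=X_1+X_2-X_3$, where

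$$X_1=\frac1M\sum_i\big(u_{i,a_i}-\nabla F_i(x_{a_iP_i})\big),$$

$$X_2=\frac1M\sum_{i,l}\Big(\frac{\sigma_{il}}{p_i}-\iota_{il}\Big)g_{il},\qquad X_3=\frac1M\sum_{i,l}(1-\iota_{il})g_{il}.$$

Both $X_1$ and $X_2$ are sums of orthogonal martingale differences. Client $i$ contributes at most $m_i-1$ terms to $MX_1$, each with second moment at most $(m_i-1)(P_iL\eta)^2$. Since $(m_i-1)q_i\le\sqrt M$, we get $\mathbb E\|X_1\|^2\le16(L\eta)^2$.

The triangle inequality gives $\|q\|_{3/2}\le M+2M^{2/3}\le3M$. Also $\|g_{il}\|\le L\eta$ and $\Pr(\iota_{il}=0)\le P_ip_i$. Therefore

$$\mathbb E\|X_2\|^2\le\frac{(L\eta)^2}{M^2}\sum_i\frac{2P_i}{p_i}\le42(L\eta)^2,\qquad
\mathbb E\|X_3\|\le\frac{L\eta}M\sum_i2P_i^2p_i\le167L\eta .$$

So Lemma A.1 applies.

*Rounds.* After initialization, the expected number of contacts is at most $J\sum_i\big(p_i+2/(P_im_i)\big)\le2J\sqrt M$. The expected number of rounds is thus at most

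$$\lceil M/A\rceil+\tau_1+J\big(t_0+1+2\sqrt M/A\big).$$

Stopping at ten times this value adds at most $1/10$ to the failure probability. ∎

### B.2 Uniform Sampling (Theorem 4.4)

A *session* supplies clients from a fresh uniformly random permutation. Let $q=\lfloor M^{1/3}\rfloor$ and $m=\lfloor M^{1/6}\rfloor$. Use the steps of Lemma A.1 with the following estimator.

- If $mq\mid j$, compute $v_j=\nabla F(x_j)$.
- Otherwise, if $q\mid j$, take $mq^2$ anchors from a new session. Obtain $v_j$ by adding their average of $\nabla F_i(x_j)-\nabla F_i(x_{j-q})$ to $v_{j-q}$.
- Otherwise, take $q$ miners and add their average of $\nabla F_i(x_j)-\nabla F_i(x_{j-1})$ to $v_{j-1}$. All miners between consecutive multiples of $q$ come from one new session.

*Error.* The anchor errors form a martingale with second moment at most $m(qL\eta)^2/(mq^2)=(L\eta)^2$. Each miner batch is conditionally uniform among the clients not yet used in its session. The centered miner errors thus have total second moment at most $(L\eta)^2$. At most $q^2$ clients are excluded, so the miner biases total at most $q\cdot2q^2L\eta/M\le2L\eta$. Hence Lemma A.1 applies.

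Each session or full gradient fits in one pass. This proves the upper bound of Corollary 4.8.

*Implementing sessions.* Assume $M\ge729$, since otherwise full gradients at every step suffice. Order each cohort randomly. The state of the sampling process is the list of the last $\tau-1$ cohorts.

Couple two copies of the process through a bijection between their eligible sets that fixes the intersection. If the states differ in $Y$ positions, a given position of the new cohort differs with probability at most $Y/(M-A(\tau-1))$. Since $A(\tau-1)/(M-A(\tau-1))\le1/2$, the largest disagreement probability halves every $\tau$ rounds.

Start the second copy from an independent uniform state, and discard $O(\tau\log(MJ))$ rounds before each session. Up to total variation $1/50$ over all sessions, each then starts from a uniform state independent of the past. The server takes clients not yet used in the session, in order of arrival, and discards any surplus. By symmetry, the accepted clients form a prefix of a uniform permutation.

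*Rounds.* A session uses at most $M^{5/6}\le M/3$ clients, so at least half of the eligible clients are unused. A batch of size $b$ therefore takes $O(1+b/A)$ expected rounds.

A full gradient takes $O((M/A)\log M)$ expected rounds. Indeed, after $\tau$ rounds, each missing client is eligible and appears with probability at least $A/M$ per round. There are $O(1+J/q)$ sessions and $O(1+J/\sqrt M)$ full gradients. Summing these costs and truncating as in B.1 completes the proof. ∎

## C Proofs of the Lower Bounds

### C.1 Preliminary

Auxiliary notation is local to this appendix. Set $k=W^2$, $\lambda=1/100$ and $c_0=10^{-4}$. Then $1\le k\le n\le W^3$.

**Tokens.** Choose $b_1,\dots,b_n\in\mathbb R^n$ with $\langle b_i,b_j\rangle=1+k\mathbf 1_{\{i=j\}}$. Put $B\alpha=\sum_i\alpha_ib_i$, $\bar b=\frac1n\sum_ib_i$ and $\beta^2=1+k/n\in[1,2]$. Then

$$\|B\alpha\|^2=\Big(\sum_i\alpha_i\Big)^2+k\|\alpha\|^2,\qquad\langle\bar b,b_i\rangle=\|\bar b\|^2=\beta^2 .\tag{2}$$

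**One stage.** Let $\mathcal E=\{E\subseteq[n]:|E|\ge k/400\}$. Let $\mathcal H=\mathbb R^n\times\mathbb R^n\times\mathbb R^{\mathcal E}\times\mathbb R$, with dimension $D_0$, and set $\delta=c_0/\sqrt{D_0}$. Let $\mathcal C\subset\mathcal H$ consist of the points $p=(B\alpha,y,e,s)$ with

$$\alpha,y,e,s\ge0,\qquad\|B\alpha\|,\ \|y\|,\ \|e\|,\ s\le1,\qquad\max_iy_i\le1/W .$$

This set is compact and convex, and it lies in the ball of radius 2. Define

$$\kappa(t)=\min\{2\sqrt n\,t,\ \sqrt t,\ 1/W\},\qquad\psi(e)=\sqrt{W^{-2}+\|e\|^2},$$

$$\Phi_E(y)=\prod_{i\in E}\sin(Wy_i)\prod_{i\notin E}\cos(Wy_i)\qquad(E\in\mathcal E).$$

We apply $\kappa$ coordinatewise. On $\mathcal C$, let

$$h_0(p)=-\langle\kappa(\alpha),y\rangle-\psi\big(e+\lambda\Phi(y)/W\big),\qquad h=h_0+\delta\ell ,$$

where $\ell(p)=\sum_i\alpha_i+\sum_iy_i+\sum_Ee_E+s$. By (2), $\delta\|\nabla\ell\|\le c_0$.

For a large absolute constant $C_1\ge8$, set $\Lambda=C_1W$ and

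$$\Gamma(\xi)=\max_{p\in\mathcal C}\Big\{\Lambda\langle\xi,p\rangle-\frac\Lambda2\|p\|^2-h(p)\Big\}.$$

Denote the maximizer by $p(\xi)$. Lemma C.1 shows that it is unique.

**The clients.** Let $x=(x_1,\dots,x_N)\in(\mathbb R^D)^N$, and let $U_r:\mathcal H\to\mathbb R^D$ be linear isometries. Put $\rho(u)=u$ for $\|u\|\le3$, and $\rho(u)=(4-\exp(3-\|u\|))\,u/\|u\|$ otherwise. This map is 1-Lipschitz, has norm at most 4, and has an $O(1)$-Lipschitz Jacobian. Write

$$\xi_r=(z_r,y_r,e_r,s_r)=U_r^\top\rho(x_r),\qquad s_0=1 .$$

Fix a smooth nondecreasing function $\Psi$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$. For $i\in[n]$, define

$$\omega_i(e)=\sum_{E\in\mathcal E:\,i\in E}\frac n{|E|}(e_E-\delta)_+^2,$$

$$f_i(x)=-\sum_{r=1}^N\Big[\Psi(s_{r-1})\big(\langle b_i,z_r\rangle+6\big)+\omega_i(e_r)(s_r+4)\Big],$$

$$f_0(x)=\sum_{r=1}^N\Big[\frac\Lambda2\|x_r\|^2-\Gamma(\xi_r)\Big].$$

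Issuer $i$ holds $\frac Mnf_i$, and each signer holds $\frac M{M-n}f_0$. The average over all clients is $f=f_0+\bar f$, where

$$\bar f(x)=-\sum_{r=1}^N\Big[\Psi(s_{r-1})\big(\langle\bar b,z_r\rangle+6\big)+\|(e_r-\delta)_+\|^2(s_r+4)\Big].\tag{3}$$

The gradient of $\bar f$ in each block $x_r$ is bounded by an absolute constant $C_0$ that does not depend on $C_1$. We take $C_1\ge4(C_0+1)$.

### C.2 Properties of the Instance

**Lemma C.1 (Regularity).** The maximizer $p(\xi)$ is unique, and $\nabla\Gamma(\xi)=\Lambda p(\xi)$. For an absolute constant $C_2$, every client function is $C_2MW/n$-smooth and $f(0)-\inf f\le C_2N$.

*Proof.* The function $\kappa$ is an infimum of affine functions with slopes in $[0,2\sqrt n]$. Since $y\ge0$, the term $-\langle\kappa(\alpha),y\rangle$ is a supremum of quadratics. By (2), their Hessians in $(B\alpha,y)$ have norm at most $2\sqrt n/W\le2W$.

Next consider the map $\theta\mapsto\bigotimes_i(\cos\theta_i,\sin\theta_i)$. Its value, its first partial derivatives, and its mixed second partial derivatives are orthonormal. Each pure second partial derivative is minus its value. Along a unit vector, its first and second derivatives therefore have norms 1 and at most $\sqrt3$.

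The map $\Phi$ is a coordinate projection of this map at $\theta=Wy$. So $\Phi/W$ is 1-Lipschitz, with second derivative at most $\sqrt3W$. Since $\psi$ is 1-Lipschitz and $W$-smooth, the second term of $h_0$ is $2W$-smooth.

It follows that $h+\frac\Lambda2\|\cdot\|^2$ is $\Lambda/2$-strongly convex on $\mathcal C$. By conjugate duality, $p(\xi)$ is unique and 2-Lipschitz, and $\nabla\Gamma=\Lambda p$. As $\|p\|\le2$, the function $f_0$ is $O(W)$-smooth.

We have $\|b_i\|\le\sqrt2W$ and $n/|E|\le400W$. On the range of the $\xi_r$, each summand of $f_i$ thus has gradient and smoothness $O(W)$. Composition with $\rho$ preserves these bounds. Each summand involves at most two consecutive blocks, so $f_i$ is $O(W)$-smooth.

Finally, $\|\xi_r\|\le\|x_r\|$, so each summand of $f_0$ is at least $\min h\ge-3$. At the origin it is at most $h(0)\le0$. Also $|\bar f|\le CN$. ∎

**Lemma C.2 (Stationary points).** If $\|\nabla f(x)\|\le c_0$, then $s_r\ge1/2$ for every $r$.

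*Proof.* If $\|x_r\|\ge3$, then $\|\nabla_{x_r}f_0\|\ge\Lambda(3-2)>C_0+1$, a contradiction. So $\rho$ is the identity near each $x_r$.

We use induction on $r$. Assume $s_{r-1}\ge1/2$. Write $p=p(\xi_r)=(B\alpha,y,e,s)$ and $\gamma=-\nabla_{\xi_r}\bar f$. By (3),

$$\gamma=(\bar b,0,\gamma_e,\gamma_s),\qquad\gamma_e\ge0,\qquad\gamma_s\ge\|(e_r-\delta)_+\|^2 .$$

Here we used $s_r+4\ge0$ and $\langle\bar b,z_{r+1}\rangle+6\ge0$.

Stationarity gives $\|\Lambda(\xi_r-p)-\gamma\|\le c_0$, and hence $\|\xi_r-p\|\le1/4$. The point $p$ minimizes $h+\frac\Lambda2\|\cdot-\xi_r\|^2$ on $\mathcal C$. So for every feasible direction $w$ at $p$, the directional derivative satisfies

$$h_0'(p;w)\ge\langle\gamma,w\rangle-2c_0\|w\|.\tag{4}$$

*Step 1: $\|y\|\ge1/10$.* Suppose not. Note that $\|\kappa(\alpha)\|^2\le\sum_i\alpha_i\le1$. Move $B\alpha$ toward the feasible point $\bar b/\beta$. Since $\kappa$ is concave and nonnegative, the derivative of $h_0$ in this direction is at most $\langle\kappa(\alpha),y\rangle\le1/10$. By (2) and (4),

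$$\beta-\beta^2\sum_i\alpha_i\le1/10+4c_0,\qquad\text{so}\qquad\sum_i\alpha_i\ge0.6 .$$

For all $t\ge0$, we have $\kappa(t)^2\ge t-\frac1{4n}-\frac{kt^2}4$. This is immediate for $t\le1/(4n)$. For larger $t$, it follows from $\kappa(t)^2=\min\{t,1/k\}$. Since $k\|\alpha\|^2\le1$, we obtain $\|\kappa(\alpha)\|^2\ge0.1$.

Now move $y$ toward the feasible point $\kappa(\alpha)$. The derivative of $h_0$ is at most

$$-\langle\kappa(\alpha),\kappa(\alpha)-y\rangle+2\lambda\le-0.06+0.02<-4c_0 .$$

This contradicts (4).

*Step 2: $\|\Phi(y)\|\ge1/30$.* Form a random set by including each $i$ independently with probability $\sin^2(Wy_i)$, and let $Z$ be its size. Then $\|\Phi(y)\|^2=\Pr(Z\ge k/400)$.

Because $Wy_i\in[0,1]$, the mean $\mu$ of $Z$ is at least $k\|y\|^2/2\ge k/200$. Also $\mathbb EZ^2\le\mu+\mu^2$. The Paley–Zygmund inequality gives

$$\Pr(Z\ge\mu/2)\ge\frac{\mu}{4(1+\mu)}\ge\frac1{804}.$$

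*Step 3: $\|e\|=1$.* Both $e$ and $\Phi(y)$ are nonnegative, so $W\|e+\lambda\Phi(y)/W\|\ge1/3000$. Therefore $v=\nabla\psi(e+\lambda\Phi(y)/W)$ is nonnegative and has norm at least $1/4000$. If $\|e\|<1$, then $v$ is a feasible direction for $e$. Inequality (4) would give $\|v\|\le2c_0$, a contradiction.

*Step 4: $s=1$.* We have $\|(e_r-\delta)_+\|\ge1-1/4-\delta\sqrt{|\mathcal E|}\ge1/2$. Hence $\gamma_s\ge1/4$. If $s<1$, increasing $s$ violates (4). So $s=1$ and $s_r\ge3/4$. ∎

For $V\subseteq[n]$, let $\mathcal H_V\subset\mathcal H$ be spanned by the following vectors:

- the tokens $b_i$ with $i\in V$, in the first factor;
- the $y$-axes indexed by $i\in V$;
- the $e$-axes indexed by $E\subseteq V$.

Let $\Pi_V$ be the orthogonal projection onto $\mathcal H_V$, and put $\delta'=\delta/(3n\Lambda)$.

**Lemma C.3 (Signers reveal no new issuer).** If $\operatorname{dist}(\xi,\mathcal H_V)\le\delta'$, then $p(\xi)\in\mathcal H_V$. Consequently, $\Gamma$ and $\Gamma\circ\Pi_V$ have the same value and gradient at $\xi$.

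*Proof.* Let $p$ minimize the convex function $Q=h+\frac\Lambda2\|\cdot-\xi\|^2$ on $\mathcal C\cap\mathcal H_V$. Take any $p'\in\mathcal C$, and set $p''=\Pi_Vp'$. For $j\notin V$,

$$\Pi_Vb_j=\frac1{|V|+k}\sum_{i\in V}b_i .$$

Thus, with $m=\sum_{j\notin V}\alpha'_j$, we have $\alpha''_i=\alpha'_i+m/(|V|+k)$ for $i\in V$. Projection does not increase the norm of any factor, so $p''\in\mathcal C\cap\mathcal H_V$.

Let $m'$ be the sum of the $y$, $e$ and $s$ coordinates that the projection erases. Then $\|p'-p''\|\le m\sqrt{1+k}+m'$, and

$$\ell(p')-\ell(p'')=\frac{km}{|V|+k}+m'\ge\frac{\|p'-p''\|}{3n}.\tag{5}$$

We compare the derivatives of $Q$ at $p$ toward $p'$ and toward $p''$, term by term.

- In $-\langle\kappa(\alpha),y\rangle$, indices outside $V$ contribute only at second order. Inside $V$, we have $\alpha''_i\ge\alpha'_i$ and $y''_i=y'_i$. Since $\kappa$ is nondecreasing, the derivative toward $p'$ is at least the derivative toward $p''$.
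- For the $\psi$ term, the two derivatives agree, because its gradient at $p$ lies in $\mathcal H_V$. Indeed, $e+\lambda\Phi(y)/W$ is supported on subsets of $V$. Moreover, $\partial_j\Phi_E(y)=0$ when $E\subseteq V$ and $j\notin V$.
- For the quadratic term, the difference is $\Lambda\langle p-\xi,p'-p''\rangle\ge-\Lambda\delta'\|p'-p''\|$. By (5), the term $\delta\ell$ compensates for this loss.

Hence $Q'(p;p'-p)\ge Q'(p;p''-p)\ge0$, which shows $p=p(\xi)$.

The same argument applies to $\Pi_V\xi$. On $\mathcal H_V$, the maximization defining $\Gamma$ depends only on $\Pi_V\xi$. This proves the last claim. ∎

### C.3 Proof of Theorem 4.5

Draw $U_1,\dots,U_N$ independently and uniformly. We first run the algorithm with simulated replies, and stop if stage $N+1$ would open. In a round of stage $r$ with current set $V$, the simulation answers as follows.

- For issuer $i$, it keeps the summands of $f_i$ before $r$ and the term $-\Psi(s_{r-1})(\langle b_i,z_r\rangle+6)$. It drops everything else.
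- For a signer, it replaces $\xi_r$ by $\Pi_V\xi_r$ and all later $\xi_{r'}$ by zero.

By induction, the simulated history before this round is determined by the seed, by $U_1,\dots,U_{r-1}$, and by $U_r$ on $\mathcal H_V$. A signer's queries in the round depend only on this information. The queries of issuer $i$ depend additionally on $U_rb_i$.

Call a query *safe* if

$$\operatorname{dist}(\xi_r,\mathcal K)\le\delta'\qquad\text{and}\qquad\|\xi_{r'}\|\le\delta'\ \text{ for all }r'>r .$$

Here $\mathcal K=\mathcal H_V$ for a signer, and $\mathcal K=\mathcal H_V+\mathbb Rb_i$ for issuer $i$. Treat the output as a signer's query, with $V$ updated after the last round.

By Lemma A.2 and Markov's inequality, some query is unsafe with probability at most

$$\frac{16D_0N(TAK+1)}{(D-D_0)\,\delta'^2}.$$

Choose $D$ so that this is at most $1/10$.

At a safe query, the simulated and true replies agree. For signers, this is Lemma C.3, applied with $V$ in block $r$ and with $\emptyset$ in later blocks.

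For issuer $i$, the definition of a stage ensures that $i\notin V$ or $|V|<k/400$. In either case, no $E\in\mathcal E$ satisfies $i\in E\subseteq V$. So for $r'\ge r$, every coordinate that occurs in $\omega_i(e_{r'})$ has magnitude at most $\delta'<\delta$. Also $|s_{r'}|\le\delta'<1/4$. All dropped terms therefore vanish near the query.

Thus the two runs agree with probability at least $9/10$ until the simulation stops. On this event, a run with at most $N$ stages outputs a point with $|s_N|\le\delta'$. By Lemma C.2, its gradient norm exceeds $c_0$. Averaging gives fixed isometries for which the probability bound holds.

Finally, let $H=C_2MW/n$ and replace each client function $\varphi$ by

$$x\longmapsto\frac{H\epsilon}{c_0^2L}\,\varphi\Big(\frac{c_0L}{H\sqrt\epsilon}\,x\Big).\tag{6}$$

Every client is now $L$-smooth, and the gradient threshold is $\sqrt\epsilon$. The initial gap is at most $\Delta$ whenever $N\le c_0^2nG/(C_2^2MW)$. ∎

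### C.4 Proofs of Theorem 4.6 and Corollary 4.8

Every completed stage lasts at least $\max\{\tau_n,W^2/(400A)\}$ rounds. When $G\ge CM$, we have $N\ge1$ for all admissible $n$ and $W$. Theorem 4.5 then gives

$$T\ge c\,\frac{nG}{MW}\max\Big\{\tau_n,\frac{W^2}{A}\Big\}.$$

Taking $W=n^{1/3}$ and maximizing over $n$ gives $T\ge c\nu_-G$. The restriction $n\le M/2$ loses at most a factor $3^{2/3}$. Taking $n=\lfloor M/2\rfloor$ and $W=\sqrt n$ gives $T\ge cG\sqrt M/A$.

The remaining bound, $T\ge cG$, follows from a standard alternating chain. Draw independent uniform unit vectors $w_r\in\mathbb R^D$. Put $s_r=\langle w_r,\rho(x_r)\rangle$ and $s_0=1$, and let

$$f(x)=\sum_{r=1}^N\Big[\tfrac12\|x_r\|^2+C(\|x_r\|-2)_+^2-\Psi(s_{r-1})(s_r+4)\Big].$$

All clients hold the first two terms. The clients $i\equiv r\pmod2$ share the $r$-th product, scaled so that the average is $f$. Each client is $O(1)$-smooth, and the initial gap is $O(N)$.

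Suppose $\|\nabla f(x)\|\le1/4$. For large $C$, this forces $\|x_r\|<3$. The gradient in block $r$ is then $(1+\theta)x_r-aw_r$. Here $a\ge\Psi(s_{r-1})$ and $\theta\ge0$, with $\theta=0$ when $\|x_r\|\le2$. If $s_{r-1}\ge1/2$, it follows that $x_r$ is within $1/4$ of $tw_r$ for some $t\ge1$. By induction, $s_N\ge3/4$.

In round $t$, reveal $w_1,\dots,w_{t-1}$ to all clients, and reveal $w_t$ to the clients with the parity of $t$. Simulate the replies by dropping all products after the $t$-th. As in C.3, for large $D$ these replies are correct with probability at least $9/10$. On the same event, an output after $T<N$ rounds has $|s_N|<1/4$. Rescaling by (6) with $H=O(1)$ gives $T\ge cG$, which proves Theorem 4.6.

For Corollary 4.8, opening a stage requires a repeated participation since the previous stage opened. So each stage opens in a later pass than its predecessor, and a run has no more stages than passes. Theorem 4.5, with $n=\lfloor M/2\rfloor$ and $W=n^{1/3}$, gives $\Omega(G/M^{1/3})$ passes. The matching upper bound was proved in B.2. ∎
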